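\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\widetilde\gamma_n}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}

\begin{document}

\begin{center}
{\LARGE Minimax bounds for weighted power sums\\[4pt] of extreme values}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X_{1,n}\le\cdots\le X_{n,n}$ be an ordered sample with quantile function
$Q(1-u)=u^{-\gamma}\ell(u)$, where $\ell$ is slowly varying and
$|\log\ell(u)/\log u|\le\gamma\eps(u)$ on a given interval $(0,u_0)$, for a known
continuous non-decreasing function $0<\eps<1$ with $\eps(0+)=0$. For every $n$ we find
the exact minimax risk of estimating $\gamma$ with a prescribed relative error, the risk
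being the larger of the two one-sided error probabilities. We compare it with the risk of
the weighted power sum estimators of Oluoch and Viharos with power $p$ and weight
exponent $\rho$. If $u\eps'(u)$ is regularly varying with index $\beta\ge0$ and is
$o(1/|\log u|)$, these estimators can be tuned to be asymptotically minimax if and only if
$\rho=\beta$, whatever $p$ is. If also $\beta>0$, every scale invariant estimator loses a
factor of order at least $\log n$. If we assume instead only that $\eps(u)\log u\to0$,
their best error bound at a fixed level is asymptotically at most
$K\sqrt{(2+2\rho)/(1+2\rho)}$ times the minimax one, where
$K=2/(2-e^{-3/2})=1.1255\ldots$ An example shows that this is exact in the limiting case
$\rho=\infty$.
\end{abstract}

\noindent{\it AMS Subject Classification}: 62G32, 62C20.

\section{Introduction and results}

Let $X_1,\ldots,X_n$ be a sample from a distribution function $F$ with $F(1-)=0$, with
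order statistics $X_{1,n}\le\cdots\le X_{n,n}$ and quantile function $Q$. For $\gamma>0$
we write $F\in\mathcal R_\gamma$ if
\[
Q(1-u)=u^{-\gamma}\ell(u),\quad 0<u<1,
\]
with $\ell$ slowly varying at $0$. A sequence of integers $k_n$ is called intermediate if
$k_n\to\infty$ and $k_n/n\to0$. For $p>0$ and $\rho>-1/2$ put
\[
N_n=\bigg(\sum_{i=1}^{k_n}\omega_i\log^pX_{n+1-i,n}\bigg)^{1/p},\qquad
\omega_i=\Big(\frac i{k_n}\Big)^{1+\rho}-\Big(\frac{i-1}{k_n}\Big)^{1+\rho}.
\]
Up to a non-random factor, $N_n^p$ is the weighted power sum of Oluoch and Viharos
\cite{OV} with pure power weights. They proved that it is asymptotically normal for every
$F\in\mathcal R_\gamma$. From it they obtained an estimator of $\gamma$ whose random error
is smaller than that of Hill's estimator \cite{Hill} by a factor of order $\log(n/k_n)$.
Their confidence intervals rest on the bias condition
\begin{equation}\tag{$B_1$}
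\sqrt{k_n}\,\log\frac n{k_n}\ \sup_{0<u\le k_n/n}\left|\frac{\log\ell(u)}{\log u}\right|\to0
\end{equation}
and on further assumptions, one of which is $k_n=o(\log^2n)$. We ask how much better an
arbitrary estimator can do when a bound for the supremum in $(B_1)$ is given, and which
$p$ and $\rho$ should be used.

Hall and Welsh \cite{HW} found the best rate for estimating $\gamma$ in classes where
$\ell$ approaches an unknown constant at the speed $u^\beta$. This rate is
$n^{-\beta/(2\beta+1)}$. Drees \cite{D98} treated non-algebraic speeds, and in \cite{D01}
he derived upper and lower bounds for the asymptotic minimax risk from a white noise limit.
Novak \cite{Novak} gave non-asymptotic lower bounds. Carpentier and Kim \cite{CK} and
Boucheron and Thomas \cite{BT} found the rate when $\beta$ is unknown. More recently,
G\"osgens et al.~\cite{GPZ} studied large and moderate deviations in tail index
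estimation. The lower bounds just quoted treat the scale of the tail as a nuisance
parameter. Condition $(B_1)$ restricts this scale, so they do not answer our question, and
we shall see that the rate is different.

Fix $0<u_0<1$. An {\it envelope} is a continuous non-decreasing function
$\eps:(0,u_0]\to(0,1)$ with $\eps(0+)=0$. Let $\mathcal B_\gamma$ be the class of all
$F\in\mathcal R_\gamma$ such that $|\log\ell(u)/\log u|\le\gamma\eps(u)$ for $0<u<u_0$.
Equivalently,
\begin{equation}\label{band}
\gamma q_-(u)\le\log Q(1-u)\le\gamma q_+(u),\quad 0<u<u_0,
\end{equation}
where $q_\pm(u)=(1\pm\eps(u))\log(1/u)$. Every $F\in\mathcal R_\gamma$ satisfies
\eqref{band} for some $u_0$ and some envelope. We set $\eps(u)=\eps(u_0)$ for $u>u_0$, so
that $q_-$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$.

Estimators may be randomized, may depend on the envelope, and take values in $[0,\infty]$.
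Following Huber \cite{Huber}, we define the risk of $T$ at the tolerance $0<\delta<1$ by
\[
r_n(T,\delta)=\sup_{\gamma>0}\ \sup_{F\in\mathcal B_\gamma}
\max\big(P_F\{T>(1+\delta)\gamma\},\ P_F\{T<(1-\delta)\gamma\}\big),
\]
and we put $r_n^*(\delta)=\inf_Tr_n(T,\delta)$. The supremum of
$P_F\{|T/\gamma-1|>\delta\}$ lies between $r_n(T,\delta)$ and $2r_n(T,\delta)$. For a
fixed level $\alpha=\Phi(-z)\in(0,1/2)$, where $\Phi$ is the standard normal distribution
function, the {\it error bound} of $T$ and the minimax error bound are
\[
\Delta_n(T)=\inf\{\delta:r_n(T,\delta)\le\alpha\},\qquad \Delta_n^*=\inf_T\Delta_n(T),
\]
with $\inf\emptyset=1$.

Given $\delta$, let $\theta=(1-\delta)/(1+\delta)$, $h(0)=0$ and
\[
h(u)=\min\big\{u_0,\ q_-^{-1}(\theta q_+(u))\big\},\quad 0<u\le u_0 .
\]
Let $\varphi$ be the least concave function on $[0,1]$ with $\varphi(1)=1$ and
$\varphi\ge h$ on $[0,u_0]$. By Lemma \ref{l1} below, $\varphi$ is a continuous, strictly
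increasing distribution function. We write $\varphi'$ for its right derivative, with
$\varphi'(1)=\varphi'(1-)$. Let $\pi_n(\varphi)$ be the least possible value of the larger
error probability in testing the uniform distribution against $\varphi$ from $n$
independent observations $u_1,\ldots,u_n$. By the Neyman--Pearson lemma it is attained by
deciding for $\varphi$ when $\prod_i\varphi'(u_i)\in I$, where $I$ is one of the half-lines
$(c,\infty)$ and $[c,\infty)$, chosen by a suitable independent coin. With the
non-decreasing function $\Psi=\varphi'\circ\varphi^{-1}\circ q_-^{-1}$ define
\[
T_n^*=\sup\bigg\{t>0:\ \prod_{i=1}^n\Psi\Big(\frac{1-\delta}t\log X_i\Big)\in I\bigg\},
\qquad\sup\emptyset=0 .
\]
Our first result is exact for every sample size.

\begin{theorem}\label{t1}
For every envelope, every $n\ge1$ and every $0<\delta<1$,
\[
r_n^*(\delta)=r_n(T_n^*,\delta)=\pi_n(\varphi).
\]
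\end{theorem}

The passage from a minimax test to a minimax estimator is due to Huber \cite{Huber}, who
used it for a location parameter. Least favourable pairs were treated in general by Huber
and Strassen \cite{HS}, and constructed geometrically by \"Osterreicher \cite{Ost}. What
makes the present problem explicit is that the concave function $u^\theta$, which comes
from two strict Pareto laws, lies above $h$. We know of no earlier exact finite-sample
minimax risk for the tail index over a nonparametric class.

To compare $N_n$ with this bound, we norm it by its strict Pareto centering. Put
\[
\tg=\frac{N_n}{c_n},\qquad c_n^p=\int_0^1\log^p\frac n{k_nt}\,d(t^{1+\rho}),
\]
\[
\sigma_\rho=\Big(\frac{2+2\rho}{1+2\rho}\Big)^{1/2},\qquad
\tau_n=\frac{\sigma_\rho}{\sqrt{k_n}\log(n/k_n)} .
\]
This is a non-random multiple of the estimator in \cite{OV}. The change of norming removes
the restriction $k_n=o(\log^2n)$, as the following consequence of their limit theorem
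shows. Unspecified limits are taken as $n\to\infty$.

\begin{proposition}\label{p1}
Let $p>0$ and $-1/2<\rho<\infty$. If $F\in\mathcal R_\gamma$, $k_n$ is intermediate and
$(B_1)$ holds, then $(\tg/\gamma-1)/\tau_n\toD N(0,1)$.
\end{proposition}

We first consider envelopes that satisfy the following condition.

\bigskip\noindent
Condition $\mathbf E$: Near $0$ the envelope is continuously differentiable, the function
$a(u)=u\eps'(u)$ is positive and regularly varying with index $\beta\ge0$, and
$a(u)\log u\to0$ as $u\to0$.

\bigskip\noindent
The last requirement is automatic if $\beta>0$. Define
\[
t_\rho=\left(\frac{1+\rho+\beta}{(1+\rho)(1+2\beta)}\right)^{1/\beta},\qquad
\kappa_\rho=\frac{2\sqrt{t_\rho}}{(1+2\beta)\sigma_\rho},
\]
where $t_\rho=\exp\{(1+\rho)^{-1}-2\}$ if $\beta=0$.

\begin{theorem}\label{t2}
Assume Condition $\mathbf E$, and let $\delta_n=\eps(s_n)$, where $s_n\to0$ and
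\begin{equation}\label{lambda}
\sqrt{ns_n}\,a(s_n)\log(1/s_n)\to\lambda\in(0,\infty).
\end{equation}
Let $p>0$ and $-1/2<\rho<\infty$.

{\rm(i)} We have $r_n^*(\delta_n)\to\Phi(-\lambda\kappa_\beta)$.

{\rm(ii)} If $k_n\sim t_\rho ns_n$, then $r_n(\tg,\delta_n)\to\Phi(-\lambda\kappa_\rho)$.
For every intermediate $k_n$ and all constants $C_n>0$,
$\liminf r_n(C_n\tg,\delta_n)\ge\Phi(-\lambda\kappa_\rho)$.

{\rm(iii)} If $\rho\ne\beta$, then $\kappa_\rho<\kappa_\beta$.
\end{theorem}

Thus, under Condition $\mathbf E$, the weight exponent should equal the index of the
envelope. With this choice no estimator has a smaller limiting risk, and the power $p$ is
immaterial. The next corollary gives the error bounds and shows that for $\beta>0$ the
lack of scale invariance is unavoidable.

\begin{corollary}\label{c1}
Under Condition $\mathbf E$ we have $\Delta_n^*=\eps(s_n)$ for large $n$, where $s_n\to0$
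satisfies \eqref{lambda} with $\lambda=z/\kappa_\beta$. Moreover:

{\rm(i)} If $\eps(u)=Au^\beta/\log(1/u)$ with $A,\beta>0$, that is, if the bound is
$|\log\ell(u)|\le\gamma Au^\beta$, then
\[
\Delta_n^*\sim\frac{(2\beta+1)A}{\log n}
\left(\frac z{\kappa_\beta\beta A\sqrt n}\right)^{2\beta/(2\beta+1)} .
\]

{\rm(ii)} If $\eps(u)=A/\log(1/u)$, that is, if the bound is $|\log\ell(u)|\le\gamma A$,
then
\[
A/\Delta_n^*=\log n-2\log\log n-\log\frac{ez^2}{2A^2}+o(1).
\]

{\rm(iii)} If $\beta>0$, there is a $c>0$ such that $\Delta_n(T)\ge c\,\Delta_n^*\log n$
for all large $n$ and every scale invariant estimator $T$.
\end{corollary}

In (ii) the scale is only known to lie in an interval. There Theorem \ref{t2} selects the
unweighted sum with $k_n\sim z^2(\log n)^2/(2A^2)$, just outside the range
$k_n=o(\log^2n)$. Part (iii) uses a two-point construction of the type of \cite{HW}.

Finally we drop all smoothness and assume only that the envelope forces $\ell(u)\to1$. We
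now admit also $\rho=\infty$, meaning that $\tg=\log X_{n+1-k_n,n}/\log(n/k_n)$ and
$\sigma_\infty=1$. Put
\[
K=\frac2{2-e^{-3/2}}=1.1255\ldots
\]

\begin{theorem}\label{t3}
Let $0<\alpha<1/2$. In {\rm(i)} and {\rm(ii)} let $\eps$ be any envelope such that
$\eps(u)\log u\to0$ as $u\to0$.

{\rm(i)} There are an intermediate $k_n$ and constants $d_{i,n}\ge0$ such that
$T_n=\sum_{i=1}^{k_n}d_{i,n}\log X_{n+1-i,n}$ satisfies $\Delta_n(T_n)\sim\Delta_n^*$.

{\rm(ii)} For all $p>0$ and $-1/2<\rho\le\infty$ there is an intermediate $k_n$ such that
\[
\limsup\Delta_n(\tg)/\Delta_n^*\le K\sigma_\rho .
\]

{\rm(iii)} There is an envelope $\eps(u)=O(\sqrt u)$, not depending on $\alpha$, such that
for $\rho=\infty$ and every intermediate $k_n$,
\[
\limsup\Delta_n(\tg)/\Delta_n^*\ge K .
\]
\end{theorem}

The weights in (i) are read off from a least favourable perturbation. This is the
principle of Donoho \cite{Don} for Gaussian models, which Drees \cite{D01} brought to
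extreme value theory; see Armstrong and Koles\'ar \cite{AK} for one-sided bounds. The
estimator that wins in (iii) approximates a Winsorized sum with weight exponent $-1/2$,
the endpoint excluded in \cite{OV}. We do not claim that the constant in (ii) is exact for
finite $\rho$, and we do not consider adaptation to an unknown envelope.

\section{Numerical results}

For a given tolerance the left side of \eqref{lambda} is proportional to $\sqrt n$. Hence
$(\kappa_\rho/\kappa_\beta)^2$ is the asymptotic efficiency of $\tg$, in terms of sample
size, relative to the minimax estimator. Table \ref{tab} evaluates this formula at the
values of $\rho$ used in the tables of \cite{OV}. Its last row is the bound of Theorem
\ref{t3}(ii). The choice $\rho=1$ has efficiency above $0.9$ in all four cases.

\begin{table}[ht]
\centering
\caption{Efficiency $(\kappa_\rho/\kappa_\beta)^2$ and the bound $K\sigma_\rho$.}
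\label{tab}
\medskip
\begin{tabular}{c|cccc}
\hline
 & $\rho=0$ & $\rho=0.5$ & $\rho=1$ & $\rho=2$\\ \hline
$\beta=0$   & 1     & 0.955 & 0.910 & 0.856\\
$\beta=0.5$ & 0.949 & 1     & 0.989 & 0.957\\
$\beta=1$   & 0.889 & 0.988 & 1     & 0.988\\
$\beta=2$   & 0.805 & 0.947 & 0.986 & 1\\ \hline
$K\sigma_\rho$ & 1.592 & 1.379 & 1.300 & 1.233\\ \hline
\end{tabular}
\end{table}

As an example take $A=\beta=1$ and $u_0=1/2$ in Corollary \ref{c1}(i). Then
$\mathcal B_\gamma$ contains the standard Fr\'echet distribution with tail index $\gamma$.
Here $\kappa_1^2=1/6$ and $\Delta_n^*\sim3(6z^2/n)^{1/3}/\log n$, and Theorem \ref{t2}
selects $\rho=1$ and $k_n\sim\frac12(6z^2n^2)^{1/3}$.

\section{Proofs}

We write $X_i=Q(1-U_i)$ and $X_{n+1-i,n}=Q(1-U_{i,n})$, with the same independent uniform
variables $U_i$ for all $F$. Two standard facts on their order statistics will be used
(see \cite{SW}). First, $\max_i i/(nU_{i,n})=O_P(1)$. Second, if $m_n\to\infty$,
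$m_n/n\to0$ and $i_l=\lceil m_nt_l\rceil$ for fixed $t_1,\ldots,t_r>0$, then
\begin{equation}\label{joint}
\Big(\sqrt{m_n}\,\log\frac{i_l}{nU_{i_l,n}}\Big)_{l\le r}\toD
N\Big(0,\Big(\frac1{t_l\vee t_{l'}}\Big)_{l,l'\le r}\Big).
\end{equation}
Recall also that the least concave majorant of an upper semicontinuous function is affine
near every interior point at which it exceeds that function.

A concave distribution function $\psi$ on $[0,1]$, possibly with an atom at $0$, gives at
$u$ the largest power of a level $u$ test of the uniform law against $\psi$. Blackwell's
comparison theorem for dichotomies \cite{Bl} therefore states the following. If
$\varphi\le\psi$ are two such functions, then some Markov kernel preserves the uniform law
and carries $\psi$ to $\varphi$. Applying it to each observation, we get
\begin{equation}\label{black}
\varphi\le\psi\quad\Longrightarrow\quad\pi_n(\varphi)\ge\pi_n(\psi).
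\end{equation}

\begin{lemma}\label{l1}
For $0<u\le u_0$ we have $h(u)\le u^\theta$ and
\begin{equation}\label{hb}
\log\frac{h(u)}u\le\frac2{1-\delta^2}\,(\delta-\eps(u))_+\log\frac1u .
\end{equation}
The function $\varphi$ is continuous and strictly increasing, and
$u\le\varphi(u)\le u^\theta$ on $[0,1]$. The number $\pi_n(\varphi)$ is continuous in
$\delta$.
\end{lemma}

\begin{proof}
The first bound follows from $q_-(u^\theta)\le\theta\log(1/u)\le\theta q_+(u)$. In
\eqref{hb} we may assume that $h(u)>u$. Then
$\theta q_+(u)\le q_-(h(u))\le(1-\eps(u))\log(1/h(u))$, which gives
\[
0<\log\frac{h(u)}u\le\frac{2(\delta-\eps(u))}{(1+\delta)(1-\eps(u))}\log\frac1u .
\]
So $\eps(u)<\delta$, and \eqref{hb} follows. Since $u^\theta$ is concave,
$u\le\varphi(u)\le u^\theta$. Hence $\varphi$ is continuous and
$\varphi'\ge\varphi'(1)\ge\theta$. Finally, $h$ is jointly continuous in $(u,\delta)$, so
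$\varphi$ is continuous in $\delta$ in the supremum norm. For concave functions uniform
convergence implies convergence of the derivatives almost everywhere, and Scheff\'e's
lemma gives the last statement.
\end{proof}

\begin{lemma}\label{l2}
Let $\delta_n\to0$, $s_n\to0$ and $m_n=ns_n\to\infty$, and let $h_n,\varphi_n$ correspond
to $\delta_n$. Assume that $\delta_n\log n\to0$ or that $q_+$ is decreasing near $0$. Put
\[
g_n(t)=\sqrt{m_n}\;t\,(\delta_n-\eps(s_nt))_+\log\frac1{s_nt},\quad 0<t\le u_0/s_n .
\]
Let $H$ be continuous, concave and non-decreasing on $[0,\infty)$, with $H(0)=0$ and
$H'\in L^3$. Suppose that for some $M\ge1$ the function $H$ is constant on $[M,\infty)$,
that for large $n$ we have $g_n(t)\le Mt^{7/8}$ for all $t$ and $g_n(t)=0$ for $t\ge M$,
and that $\limsup_n\sup_t(g_n(t)-H(t))\le0$. Then
\[
\liminf\pi_n(\varphi_n)\ge\Phi(-\|H'\|_2).
\]
\end{lemma}

\begin{proof}
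Put $v_n=1/(nm_n)=s_nm_n^{-2}$ and $b_n=2\sqrt{m_n}/n$. For $\eta>0$ let
$H_\eta(t)=H(t)+\eta(t\wedge1)^{3/4}$. If $u=s_nt\ge v_n$, the right side of \eqref{hb} is
$(2+o(1))g_n(t)/(t\sqrt{m_n})\le3Mm_n^{-1/4}$. Hence for large $n$
\[
h_n(u)\le u+(1+o(1))b_ng_n(t)\le u+b_nH_{\eta/2}(t),\quad v_n\le u\le Ms_n .
\]
Here we used $g_n(t)\le Mt^{7/8}$ for small $t$, and the assumption on $g_n-H$ elsewhere.
For $u\ge Ms_n$ we have $h_n(u)\le u$. For $u<v_n$ we have $h_n(u)\le2v_n$. Indeed, if
$\delta_n\log n\to0$, then $h_n(u)\le v_n^\theta\sim v_n$, and if $q_+$ decreases near $0$,
then $h_n(u)\le h_n(v_n)$.

Consider the concave distribution function
\[
\psi_n(u)=u+4v_n(1-u)+b_n\{H_\eta(u/s_n)-H_\eta(M)u\},\quad 0\le u\le1 .
\]
Concavity gives $\psi_n(u)\ge u$. Since $s_n\to0$, for large $n$ we also have
$\psi_n(u)\ge u+2v_n+b_nH_{\eta/2}(u/s_n)$ on $[0,Ms_n]$. Thus $\psi_n\ge h_n$, and so
$\psi_n\ge\varphi_n$. The absolutely continuous part of $\psi_n$ has density $1+y_n$, where
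\[
y_n(u)=2m_n^{-1/2}H_\eta'(u/s_n)-4v_n-b_nH_\eta(M)\ge-1/2 .
\]
Write $\varsigma=\|H_\eta'\|_2$. As $nv_n\to0$ and $nb_n^2=4s_n\to0$, we have
\[
n\int y_n\to0,\qquad n\int y_n^2\to4\varsigma^2,\qquad n\int|y_n|^3\to0 .
\]
By Taylor's formula and Lyapunov's theorem, $\Lambda_n=\prod_i(1+y_n(U_i))$ satisfies
$\log\Lambda_n\toD N(-2\varsigma^2,4\varsigma^2)$. The sum of the two error probabilities
of any test is at least $E(1\wedge\Lambda_n)$, which tends to $2\Phi(-\varsigma)$. Now use
\eqref{black} and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{l3}
Let $s_n\to0$, $ns_n\to\infty$ and $w_n\sim z/(\sqrt{ns_n}\log(1/s_n))$. Suppose that
$\eps(s_nt)/w_n\to f(t)$ at the continuity points of a non-decreasing function
$f:(0,\infty)\to[0,\infty]$. Let $\mu$ be a probability measure carried by a bounded
subset of $\{t>0:f(t)\le1\}$, such that
\[
W(\mu):=\int f\,d\mu+\left(\iint\frac{\mu(dt)\mu(dt')}{t\vee t'}\right)^{1/2}<\infty .
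\]
Then for every $\eta>0$ there are linear combinations $T_n$ of the $\log X_{n+1-i,n}$ with
$i=O(ns_n)$ and with non-negative coefficients such that
$\limsup\Delta_n(T_n)/w_n\le W(\mu)+\eta$.
\end{lemma}

\begin{proof}
Take continuity points $t_1<\cdots<t_r$ of $f$ with $f(t_1)\le1$ and $\mu[t_r,\infty)=0$.
Move the mass of $(0,t_1)$ to $t_1$, and that of $[t_l,t_{l+1})$ to $t_l$. The first
integral in $W$ grows by at most $\mu(0,t_1)$, and the second by at most the factor
$\max_lt_{l+1}/t_l$. So, at the price of $\eta$, we may assume that $\mu$ has masses
$\mu_l$ at finitely many continuity points $t_l$ with $f(t_l)\le1$. With
$i_l=\lceil ns_nt_l\rceil$ put
\[
T_n=\sum_l\mu_l\frac{\log X_{n+1-i_l,n}}{\log(n/i_l)},\qquad
\xi_l=\frac{\log(1/U_{i_l,n})}{\log(n/i_l)} .
\]
By \eqref{band}, with probability tending to one we have, for all $\gamma$ and all
$F\in\mathcal B_\gamma$,
\[
\Big|\frac{T_n}\gamma-\sum_l\mu_l\xi_l\Big|\le\sum_l\mu_l\xi_l\eps(U_{i_l,n})
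=w_n\Big(\int f\,d\mu+o_P(1)\Big).
\]
By \eqref{joint}, $z(\sum_l\mu_l\xi_l-1)/w_n$ is asymptotically centered normal, its
variance being the double integral in $W(\mu)$. The statement follows.
\end{proof}

Lemmas \ref{l2} and \ref{l3} hold equally along subsequences of the integers.

\begin{proof}[Proof of Proposition \ref{p1}]
Let $L_n=\log(n/k_n)$, and let $V$ be the left-continuous version of
$u\mapsto\log Q(1-u)$. For our weights, Theorem 1(i) and Proposition 1 of \cite{OV} state
that for every $F\in\mathcal R_\gamma$ and every intermediate $k_n$
\[
\frac{\sqrt{k_n}\,(N_n^p-M_n)}{p\gamma^p\sigma_\rho L_n^{p-1}}\toD N(0,1),\qquad
M_n=\int_0^1V^p\Big(\frac{k_nt\vee1}n\Big)\,d(t^{1+\rho}).
\]
Let $M_n^0$ be the value of $M_n$ for $V(u)=\log(1/u)$. By $(B_1)$,
$M_n=\gamma^pM_n^0(1+o(\tau_n))$. Since $1\le(\log n)/L_n\le1+\log k_n$ for large $n$ and
$\rho>-1/2$,
\[
c_n^p-M_n^0=k_n^{-1-\rho}\int_0^1\Big(\log^p\frac nt-\log^pn\Big)d(t^{1+\rho})
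=O\Big(\frac{\log^{p-1}n}{k_n^{1+\rho}}\Big)=o(\tau_nL_n^p).
\]
As $c_n\sim L_n$, we obtain $((\tg/\gamma)^p-1)/(p\tau_n)\toD N(0,1)$, and the delta
method finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
{\it Upper bound.} Let $F\in\mathcal B_\gamma$, $0<U<1$ and $Y=\log Q(1-U)$. We claim that
\begin{equation}\label{dom}
\Psi(\theta Y/\gamma)\le\varphi'(U),\qquad \Psi(Y/\gamma)\ge\varphi'(\varphi^{-1}(U)).
\end{equation}
Let $u=\inf\{v>0:\varphi'(v)=\varphi'(U)\}$. If $u=0$, then $\varphi'(U)$ is the largest
value of $\varphi'$ and the first inequality is clear. Otherwise
$\varphi'(u)=\varphi'(U)$ and $\varphi$ is not affine near $u$, so that $u\le u_0$ and
$\varphi(u)=h(u)$. By \eqref{band}, the monotonicity of $Q$ and the continuity of $q_+$,
we have $Y\le\gamma q_+(u)$. Hence $q_-^{-1}(\theta Y/\gamma)\ge h(u)=\varphi(u)$, which
gives the first inequality. If $U<u_0$, the second one follows from
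$q_-^{-1}(Y/\gamma)\le U$. If $U\ge u_0$, its right side is the least value of $\varphi'$,
because $h\le u_0$ forces $\varphi$ to be affine on $[\varphi^{-1}(u_0),1]$.

The product in the definition of $T_n^*$ is non-increasing in $t$. Therefore, by
\eqref{dom}, $T_n^*>(1+\delta)\gamma$ implies $\prod_i\varphi'(U_i)\in I$, and
$T_n^*<(1-\delta)\gamma$ implies $\prod_i\varphi'(\varphi^{-1}(U_i))\notin I$. The
variables $\varphi^{-1}(U_i)$ have distribution function $\varphi$, so these events are
the two errors of the optimal test. Thus $r_n(T_n^*,\delta)\le\pi_n(\varphi)$.

{\it Lower bound.} Let $\gamma_0=1-\delta$, $\gamma_1=1+\delta$, and define on $(0,1)$
\[
V_0(u)=\max\Big\{\gamma_0\log\frac1u,\ \gamma_1q_-(\varphi(u))\mathbf 1\{\varphi(u)<u_0\}\Big\},
\qquad V_1=V_0\circ\varphi^{-1}.
\]
These functions are non-negative, non-increasing and right-continuous. If
$\varphi(u)<u_0$, then $u<u_0$ and $h(u)<u_0$, so that
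$q_-(\varphi(u))\le q_-(h(u))=\theta q_+(u)$. Also $\varphi^{-1}(u)\ge u^{1/\theta}$.
Consequently, for $u<u_0$,
\[
\gamma_0\log\frac1u\le V_0(u)\le\gamma_0q_+(u),\qquad
\gamma_1q_-(u)\le V_1(u)\le\gamma_1\log\frac1u .
\]
To secure regular variation, take $0<v<u_0$. On $(0,v)$ replace $V_0(u)$ by
$\max\{V_0(v),\gamma_0\log(1/u)\}$ and $V_1(u)$ by $\gamma_1\log(1/u)$. All the properties
above are preserved, and the new functions equal $\gamma_j\log(1/u)$ near $0$. So they are
of the form $\log Q_j(1-u)$ for distributions $F_j\in\mathcal B_{\gamma_j}$, $j=0,1$.

Up to an error $nv$ in total variation, samples from $F_0$ and $F_1$ are the images of
samples from the uniform law and from $\varphi$ under one and the same map, namely
$\exp V_0$. Given an estimator $T$, decide for $\varphi$ if $T>1-\delta^2$. Since
$1-\delta^2=(1+\delta)\gamma_0=(1-\delta)\gamma_1$, both error probabilities are at most
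$r_n(T,\delta')+nv$ for every $\delta'<\delta$. Letting $v\to0$, we get
$r_n^*(\delta')\ge\pi_n(\varphi)$ whenever $\delta'<\delta$. Now fix $\delta'$, let
$\delta\downarrow\delta'$ and use the continuity stated in Lemma \ref{l1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $D(t)=(1-t^\beta)/\beta$, read as $\log(1/t)$ if $\beta=0$. By the uniform convergence
theorem and the Potter bounds \cite[Theorems 1.5.2 and 1.5.6]{BGT}, as $s\to0$,
\begin{equation}\label{rv}
\frac{a(st)}{a(s)}\to t^\beta,\qquad
\frac{\eps(s)-\eps(st)}{a(s)}\to D(t),\qquad
\frac{\log(st)}{\log s}\to1
\end{equation}
locally uniformly in $t>0$. Moreover, for every $\eta>0$ the three ratios are
$O(t^{-\eta})$ uniformly in $0<t\le2$ and small $s$. Condition $\mathbf E$ gives
$-uq_\pm'(u)\to1$ as $u\to0$. Hence $q_+$ is decreasing near $0$, and there are
$F_\pm\in\mathcal B_1$ for which $\log Q(1-u)$ equals $q_\pm(u)$ on some interval
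$(0,u_1)$ and $\log(1/u)$ on $[u_1,1)$. Condition $\mathbf E$ and \eqref{lambda} also give
$ns_n\to\infty$.

{\it Proof of} (ii). Let $k=k_n$ be intermediate and $s=k/n$. Let $N^0$ and $N^\pm$ be
obtained from $N_n$ by replacing $\log X_{n+1-i,n}$ with $\log(1/U_{i,n})$ and
$q_\pm(U_{i,n})$, respectively. With probability tending to one,
$N^-\le N_n/\gamma\le N^+$ for all $\gamma$ and all $F\in\mathcal B_\gamma$, and the two
bounds are attained at $F_-$ and $F_+$. By Proposition \ref{p1}, $N^0/c_n=1+\tau_nZ_n$
with $Z_n\toD N(0,1)$. Write $N^\pm=N^0(1\pm B^\pm)$, so that
\[
(1\pm B^\pm)^p=\sum_{i=1}^k\omega_i'(1\pm\eps(U_{i,n}))^p,\qquad
\omega_i'=\omega_i\Big(\frac{\log(1/U_{i,n})}{N^0}\Big)^p .
\]
The $\omega_i'$ sum to one, whence $0\le B^\pm\le\eps(U_{k,n})=o_P(1)$. Subtracting
$(1\pm\eps(s))^p$ and using the mean value theorem on both sides, we get
\[
\frac{\eps(s)-B^\pm}{a(s)}
=\sum_{i=1}^k\omega_i'\,\frac{\eps(s)-\eps(U_{i,n})}{a(s)}\,(1+o_P(1)),
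\]
with $o_P(1)$ uniform in $i$. Write the sum as an integral over $(0,1)$ with respect to
$d(t^{1+\rho})$, with $i=\lceil kt\rceil$. We have $U_{\lceil kt\rceil,n}/s\to t$ uniformly
in probability, and $\sup_tst/U_{\lceil kt\rceil,n}=O_P(1)$. By \eqref{rv}, the integrand
tends to $D(t)$ locally uniformly in probability, and it is bounded by $O_P(1)t^{-1/4}$.
Since $\int_0^1D(t)\,d(t^{1+\rho})=1/(1+\rho+\beta)$,
\begin{equation}\label{bias}
B^\pm=\eps(s)-a(s)\Big(\frac1{1+\rho+\beta}+o_P(1)\Big).
\end{equation}
Up to $o(1)$, the suprema of the probabilities that $\tg$ overshoots and undershoots are
\begin{equation}\label{err}
P\Big\{\pm Z_n>\frac{\delta_n-B^\pm}{\tau_n(1\pm B^\pm)}\Big\}.
\end{equation}

Pass to a subsequence along which $s/s_n\to t\in[0,\infty]$. If $0<t<\infty$, then by
\eqref{lambda}, \eqref{rv} and \eqref{bias} both probabilities in \eqref{err} tend to
$\Phi(-\lambda\zeta(t))$, where
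\[
\zeta(t)=\frac{\sqrt t}{\sigma_\rho}\Big(D(t)+\frac{t^\beta}{1+\rho+\beta}\Big).
\]
Differentiation shows that the maximum of $\zeta$ is $\zeta(t_\rho)=\kappa_\rho$. If $t=0$,
the bounds following \eqref{rv} give $(\delta_n-B^\pm)/\tau_n=O_P((s/s_n)^{1/4})$, and both
probabilities tend to $1/2$. If $t=\infty$, choose $x>0$ with $D(x)>1/(1+\rho+\beta)$. For
large $n$ we have $\delta_n\le\eps(sx)$, so by \eqref{rv} and \eqref{bias},
$\delta_n<B^\pm$ with probability tending to one. Then both lower limits are at least
$1/2$. Finally, a factor $C_n\ge1$ cannot decrease the probability of overshooting, and a
factor $C_n\le1$ cannot decrease that of undershooting. This proves (ii).

{\it Proof of} (i). The upper bound is (ii) with $\rho=\beta$. For the lower bound we use
Theorem \ref{t1} and Lemma \ref{l2}. Here $g_n(t)=0$ for $t\ge1$. By \eqref{lambda} and
\eqref{rv}, $g_n(t)=O(t^{7/8})$ and $g_n(t)\to\lambda tD(t)$, both uniformly on $(0,1]$.
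The derivative of $tD(t)$ is $D(t/t_\beta)$. So we may take $H(t)=\lambda tD(t)$ for
$t\le t_\beta$, continued as a constant. Then
\[
\|H'\|_2^2=\lambda^2t_\beta\int_0^1D^2(t)\,dt
=\frac{2\lambda^2t_\beta}{(1+\beta)(1+2\beta)}=\lambda^2\kappa_\beta^2 .
\]

{\it Proof of} (iii). This follows from
\[
\frac d{d\rho}\log\kappa_\rho^2=\frac{\beta-\rho}{(1+\rho)(1+2\rho)(1+\rho+\beta)} .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Choose $s_n^0\to0$ satisfying \eqref{lambda} with $\lambda=z/\kappa_\beta$. By Theorem
\ref{t2}(i), $r_n^*(\eps(xs_n^0))\to\Phi(-zx^{\beta+1/2})$ for every $x>0$. This limit
exceeds $\alpha$ if $x<1$ and is less than $\alpha$ if $x>1$. Hence $\Delta_n^*=\eps(s_n)$
with $s_n\sim s_n^0$. Solving \eqref{lambda} gives (i) and (ii), since
$a(u)\log(1/u)\sim\beta Au^\beta$ in the first case, while $a(u)=A/\log^2u$ and
$\kappa_0^2=2/e$ in the second.

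For (iii) put $b(u)=\eps(u)\log(1/u)$. By Karamata's theorem $\eps(u)\sim a(u)/\beta$, so
$\sqrt{ns_n}\,b(s_n)\to\lambda/\beta$ and $\log(1/s_n)\sim(\log n)/(2\beta+1)$. By the
Potter bounds there is a $c_1>0$ such that $b(u)\ge c_1b(s)\log(u/s)$ for
$0<s\le u\le u_0$. Let $\delta=c_2b(s_n)$ with $0<c_2\le c_1/3$, and let
$\gamma_1=1+3\delta$. Then
\[
\log Q_1(1-u)=\gamma_1\log(1/u)+3\delta\,(\log(u/s_n))_+
\]
defines a member of $\mathcal B_{\gamma_1}$. After multiplication of the observations by
$s_n^{3\delta}$, this function becomes $\log(1/u)+3\delta(\log(s_n/u))_+$. The
Kullback--Leibler divergence of a strict Pareto sample with $\gamma=1$ from the rescaled
sample is
\[
ns_n(\log\gamma_1+1/\gamma_1-1)\le9ns_n\delta^2/2 .
\]
If $c_2$ is small, Pinsker's inequality shows that their total variation distance is
eventually less than $1-2\alpha$. Since $1+\delta<(1-\delta)\gamma_1$ for large $n$, every
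scale invariant $T$ has $r_n(T,\delta)>\alpha$. Thus
$\Delta_n(T)\ge\delta=c_2\Delta_n^*\log(1/s_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let
\[
w_n=\min_{0<s\le u_0}\Big\{\eps(s)+\frac z{\sqrt{ns}\,\log(1/s)}\Big\},
\]
and let $s_n'$ be a minimum point. Taking $s=M/n$ with $M$ arbitrarily large, we see that
$w_n\log n\to0$. As $\eps>0$, it follows that $s_n'\to0$. For large $n$ define
$s_n\le s_n'$ by $\sqrt{ns_n}\log(1/s_n)=z/w_n$. Then $w_n\log n\to0$ implies
$ns_n\to\infty$.

Take $k_n=\lfloor ns_n'-(ns_n')^{2/3}\rfloor$. With probability tending to one
$U_{k_n,n}<s_n'$, and then, for all $\gamma$ and $F\in\mathcal B_\gamma$, the ratio
$\tg/\gamma$ lies between the two numbers $(1\pm\eps(s_n'))(1+\tau_nZ_n)$. Here
$1+\tau_nZ_n$ is the value of $\tg$ for $Q(1-u)=1/u$, and $Z_n\toD N(0,1)$ by Proposition
\ref{p1}, or by \eqref{joint} if $\rho=\infty$. Therefore
\begin{equation}\label{up}
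\Delta_n(\tg)\le\eps(s_n')+(1+o(1))z\tau_n\le(1+o(1))\sigma_\rho w_n .
\end{equation}

By \eqref{up} with $\rho=\infty$ and by Helly's theorem, every subsequence has a further
subsequence along which $\Delta_n^*/w_n\to c_0\le1$ and $\eps(s_nt)/w_n\to f(t)$ at the
continuity points of a left-continuous non-decreasing $f:(0,\infty)\to[0,\infty]$. We work
along such a subsequence. The definition of $w_n$ gives
\[
f(t)\ge f_0(t):=(1-t^{-1/2})_+ .
\]
Suppose that $c_0<c<1$. Let $H$ be a concave, non-decreasing, Lipschitz and eventually
constant majorant of $t(c-f(t))_+$ with $H(0)=0$. We claim that
\begin{equation}\label{star}
\|H'\|_2\ge1 .
\end{equation}
Apply Lemma \ref{l2} with $\delta_n=cw_n$ and with $zH$ in place of $H$. Now
\[
g_n(t)=zt\Big(c-\frac{\eps(s_nt)}{w_n}\Big)_+\frac{\log(s_nt)}{\log s_n}.
\]
Since $f\ge f_0$, this vanishes beyond a fixed $M$, and it is $O(t^{7/8})$. If
$t_n\to t>0$, monotonicity and left continuity give $\liminf\eps(s_nt_n)/w_n\ge f(t)$.
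Hence $\limsup_n\sup_t(g_n-zH)\le0$. As $r_n^*(cw_n)\le\alpha$ for large $n$, Theorem
\ref{t1} and Lemma \ref{l2} yield $\Phi(-z\|H'\|_2)\le\Phi(-z)$, which is \eqref{star}.

{\it Proof of} (ii). Suppose that $c_0<1/K$, and take $\max(c_0,1/2)<c<1/K$. Let
$H(t)=\min\{ct,\sqrt t-(1-c)t\}$ for $t\le\bar t=1/(4(1-c)^2)$, continued as a constant.
It majorizes $t(c-f_0(t))_+$, and
\[
\|H'\|_2^2=c^2+\int_1^{\bar t}\Big(\frac1{2\sqrt t}-(1-c)\Big)^2dt
=\frac14+\frac12\log\frac1{2(1-c)}<1,
\]
because $2(1-c)>e^{-3/2}$. This contradicts \eqref{star}. Thus
$\liminf\Delta_n^*/w_n\ge1/K$ along the whole sequence, and (ii) follows from \eqref{up}.

{\it Proof of} (i). Let $\Delta_n^L$ be the infimum of $\Delta_n(T)$ over all combinations
$T$ of $\log X_{n+1-i,n}$, $i\le\lceil n\sqrt{s_n'}\,\rceil$, with non-negative
coefficients. Since $c_0\ge1/K$, it suffices to show that $\limsup\Delta_n^L/w_n\le c_0$
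along our subsequence. If $c_0=1$, this is \eqref{up} with $\rho=\infty$. Otherwise take
$c_0<c<1$, and let $H$ be the least concave majorant on $[0,\infty)$ of $t(c-f(t))_+$. The
latter function is upper semicontinuous, at most $ct$, and of bounded support, so
\eqref{star} applies. The measure $\nu=-dH'$ on $(0,\infty)$ is carried by the set where
$H(t)=t(c-f(t))$, and $H(t)=\int(t\wedge t')\nu(dt')$. Hence $\mu(dt)=t\,\nu(dt)/H(\infty)$
is a probability measure, and $\int H\,d\nu=\iint(t\wedge t')\,d\nu\,d\nu=\|H'\|_2^2$.
Consequently
\[
W(\mu)=c-\frac{\|H'\|_2^2}{H(\infty)}+\frac{\|H'\|_2}{H(\infty)}\le c .
\]
Apply Lemma \ref{l3} and let $c\downarrow c_0$.

{\it Proof of} (iii). Let $\rho=\infty$ and let $k_n$ be intermediate. We first show that
\begin{equation}\label{low}
\Delta_n(\tg)\ge(1-o(1))w_n .
\end{equation}
Take the member of $\mathcal B_1$ for which $\log Q(1-u)$ equals $\log(1/u)$ if $u<n^{-2}$
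and $q_-(u)$ otherwise. Let $0<z'<z$ and $s=(k_n/n)\exp(z'/\sqrt{k_n})$. By \eqref{joint},
$P\{U_{k_n,n}>s\}\to\Phi(-z')>\alpha$. On this event
\[
\tg<(1-\eps(s))\Big(1-\frac{z'}{\sqrt{k_n}\log(n/k_n)}\Big)\le1-\Big(\frac{z'}z-o(1)\Big)w_n .
\]
Letting $z'\uparrow z$, we get \eqref{low}.

Now put $x_j=e^{-j^2}$ and
\[
\eps(u)=\sum_{j\ge1}\sqrt{x_j}\,f_0(u/x_j),\qquad
n_j=\Big\lfloor\frac{z^2}{x_j^2\log^2x_j}\Big\rfloor .
\]
This is an envelope, $\eps(u)\le2\sqrt u$, and $\eps(x_jt)/\sqrt{x_j}\to f_0(t)$ for every
$t>0$ as $j\to\infty$. For large $j$ and all $0<s\le u_0$,
\[
\eps(s)+\frac z{\sqrt{n_js}\,\log(1/s)}
\ge\sqrt{x_j}\,f_0(s/x_j)+\sqrt{x_j}\,\big(1\wedge\sqrt{x_j/s}\,\big)=\sqrt{x_j},
\]
so that $w_{n_j}\ge\sqrt{x_j}$. Apply Lemma \ref{l3} along $n_j$, with $x_j$ and
$\sqrt{x_j}$ in the roles of $s_n$ and $w_n$. Let $\mu$ be the probability measure on
$[1,e^3]$ with $\mu[1,t]=e^{-3/2}\sqrt t$. Then
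\[
\int f_0\,d\mu=1-\tfrac52e^{-3/2},\qquad
\iint\frac{\mu(dt)\mu(dt')}{t\vee t'}=4e^{-3},
\]
and so $W(\mu)=1-\frac12e^{-3/2}=1/K$. Hence $\limsup_j\Delta_{n_j}^*/w_{n_j}\le1/K$.
Together with \eqref{low}, this proves (iii).
\end{proof}

\end{document}
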